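# Travel Distance versus Margin of Victory: A Tight Trade-off for Fair Districting with Equal-Size Districts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fair Districting problem of Stoica, Chakraborty, Dey, and Gummadi asks for an assignment of voters to districts that minimizes the largest margin of victory, subject to size bounds and to a list of admissible districts for each voter. The problem is NP-hard. We ask what can be guaranteed in polynomial time if voters may travel farther than their lists allow, and we settle this up to constant factors for plurality voting with districts of equal size $s$. For every $\lambda\ge1$ and any number of alternatives and districts, we compute districts of size exactly $s$ in which each voter is at most $\lambda$ hops from her list and the largest margin exceeds the optimum for the original lists by $O(s/\lambda+1)$. If the lists are metric balls of radius $r$, then no voter travels farther than $(2\lambda+1)r$. Unless P = NP, the term $s/\lambda$ cannot be improved by more than a constant factor, even with three alternatives. For size bounds whose ratio is at most $\lambda$, we obtain the same loss with $O(\lambda^3)$ hops. For equal sizes and a fixed number of alternatives, we obtain a loss of the same order under every efficiently computable anonymous voting rule. Districts are not required to be connected.

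## 1 Introduction

Voters are assigned to constituencies, and students to schools, largely by where they live. Where neighborhoods are homogeneous, the results are safe seats and segregated schools. Stoica et al. (2019) proposed to address both by minimizing the largest margin of victory over all districts. In their model each person can be placed only in certain districts. In their experiments, for instance, a student may attend one of her five nearest schools. They proved the problem NP-complete for three alternatives and designed greedy heuristics, which have no performance guarantee.

The lists of admissible districts express a policy on acceptable travel, and a planner can often relax that policy. This suggests a question that is standard in clustering. If we allow somewhat longer trips, how close can we come to the best assignment that respects the original lists?

For linear fairness constraints, rounding a linear program gives an error of about one person. A bound on the margin of victory is not convex, however. A district tied between $a$ and $b$ and a district tied between $a$ and $c$ average to a safe seat for $a$. We show that this changes the answer. For districts of equal size, the error that an efficient algorithm must accept is inversely proportional to the extra travel.

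### Contribution

Two districts are one *hop* apart if some voter is admissible for both. Let $s$ be the upper bound on district size. The first three results concern the plurality rule.

- With equal sizes and only 3 alternatives, it is NP-hard to come within a small constant times $s/\lambda$ of the optimal margin using $\lambda$ hops [Theorem 1]. In particular, no constant-factor increase in travel gives a constant additive error, unless P = NP.
- Fair Partitioning, in which every voter may go to every district, is solvable in polynomial time for any number of alternatives and any size bounds [Theorem 2]. Stoica et al. proved this for a constant number of alternatives.
- If the size bounds differ by at most one, we come within $O(s/\lambda+1)$ of the optimal margin in polynomial time using $\lambda$ hops, which matches Theorem 1. If their ratio is at most $\lambda$, then $O(\lambda^3)$ hops suffice. The size bounds are met exactly, and the constants do not depend on the number of alternatives or districts [Theorem 3, Corollary 1].
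- For equal sizes and a fixed number of alternatives, the error $O(s/\lambda+1)$ is attainable under every anonymous rule whose winners can be computed in polynomial time [Theorem 4].

Our main algorithm merges nearby districts into groups, decides which voters each group receives, and then divides each group optimally. Three ideas make this work for many alternatives. First, within a group it suffices to find rivals for the group's overall winner. Second, a small party is a useful rival only if its voters stay together, so we bundle voters before writing a linear program. Third, we extend the Beck–Fiala method so that the rounding errors in group sizes can be cancelled by few, short moves.

### Related Work

Boehmer and Koana (2022) studied Fair Districting as a matching problem. They gave algorithms for two alternatives and for few districts, and a linear-time algorithm for Fair Partitioning when the only size constraint is that districts are nonempty. Koutecký, Lassota, and Ligthart (2026) proved fixed-parameter tractability in the number of districts under general size bounds, for a different fairness measure. Boehmer, Koana, and Niedermeier (2022) analyzed the variant with connected districts. All these algorithms are exact and restricted to special cases. We know of no earlier approximation guarantee for the margin objective. School assignment with admissibility lists has also been studied with envy-freeness as the goal (Procaccia, Robinson, and Tucker-Foltz 2024; Shibatani and Yamaguchi 2026).

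The closest approximation results are on fair clustering (Chierichetti et al. 2017). Bercea et al. (2019) and Bera et al. (2019) obtain constant-factor approximations of the radius with a constant additive violation of linear proportion constraints. Theorem 1 rules out such a result for margins with equal sizes. Measuring distance in hops and treating connected components separately are familiar from capacitated $k$-center (Cygan, Hajiaghayi, and Khuller 2012). Our rounding builds on Beck and Fiala (1981), and Theorem 4 uses the idea behind the Shapley–Folkman lemma (Starr 1969).

## 2 Preliminaries

### Voting Setting

Let $\mathcal A$ be a set of $m\ge2$ alternatives and $\mathcal V$ a set of $n$ voters. We use the plurality rule everywhere except in Theorem 4. An *$a$-voter* is a voter who ranks $a$ first, and $D(a)$ is the number of $a$-voters in a set $D$. We write $x_+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$.

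### Margin of Victory

The margin of victory of an election is the least number of votes whose replacement changes the set of winners. Define
$$\operatorname{lead}_a(D)=D(a)-\max_{b\ne a}D(b),\qquad \operatorname{gap}(D)=\max_a \operatorname{lead}_a(D).$$
The plurality margin of a nonempty set $D$ is $\max\{1,\lceil \operatorname{gap}(D)/2\rceil\}$. For an integer $t\ge1$, it is therefore at most $t$ exactly when the gap is at most $2t$.

### Problem Definition

**Definition 1 (Fair Districting).** The input consists of the voters and their preferences, a set $[k]$ of districts, a nonempty list $\pi(v)\subseteq[k]$ of admissible districts for each voter $v$, integer size bounds $1\le\sigma\le s\le n$, and an integer target $t\ge1$. A *plan* is a partition $(D_i)_{i\in[k]}$ of $\mathcal V$ with $\sigma\le|D_i|\le s$ for all $i$. The question is whether some plan puts every voter in an admissible district and has margin at most $t$ in every district.

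Fair Partitioning is the special case $\pi(v)=[k]$. The initial partition in the input of Stoica et al. does not affect the answer, so we omit it. Throughout, $g=2t$.

**Definition 2 ($\lambda$-plan).** The *overlap graph* has the districts as vertices, and two districts are adjacent if some list contains both. Distances between districts are measured in this graph. A plan is a *$\lambda$-plan* if every voter $v$ is placed within distance $\lambda$ of a district in $\pi(v)$.

A 0-plan is thus a plan that respects the lists. The triangle inequality gives the following.

**Observation 1.** *Suppose that voters and districts lie in a metric space and that $\pi(v)$ consists of the districts within distance $r$ of $v$. Then no voter travels farther than $(2\lambda+1)r$ in a $\lambda$-plan.*

## 3 Results: Intractability

We reduce from a gap version of 3-Dimensional Matching. An instance has disjoint sets $X_1,X_2,X_3$ of size $q$ and a set of triples in $X_1\times X_2\times X_3$, with each element in at least one and at most three triples. Petrank (1994) proved that, for some constant $\delta>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\delta)q$ disjoint triples.

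**Theorem 1.** *There is a constant $\kappa>0$ such that, for every integer $\lambda\ge1$ and every positive multiple $s$ of 8, it is NP-hard to distinguish the following cases for instances with 3 alternatives and $\sigma=s$.*

*(a) Some 0-plan has gap 0 in every district.*

*(b) Every $\lambda$-plan has a district with gap more than $\kappa s/\lambda$.*

*This holds even if the lists are balls of radius 1 in a graph metric and (b) ranges over all plans in which no voter travels farther than $2\lambda+1$.*

*Proof.* We first build a graph $F$, adapting the usual reduction to partitioning into paths (Garey and Johnson 1979). Every element is a node. For each triple $(x_1,x_2,x_3)$ we add nine nodes: a path $v_1v_2v_3$ and, for each $j\in[3]$, a node $u_j$ adjacent to $v_j$, to $x_j$, and to a new leaf $w_j$. The graph $F$ is bipartite, has maximum degree 3, and has $\nu\le30q$ nodes. We *mark* all nodes $u_j$ and all elements of $X_1$, which is $\nu/3$ nodes in total.

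A *3-path* is a path on three nodes. We will need the following fact.

> $(\ast)$ If disjoint 3-paths cover all but $R$ nodes of $F$, then there are at least $q-R$ disjoint triples.

To see this, consider a triple whose nine nodes are all covered. Each $w_j$ lies on $w_ju_jv_j$ or on $w_ju_jx_j$. If the second case occurs for some $j$, then $v_j$ lies on $v_1v_2v_3$, so the second case occurs for all $j$. We then call the triple chosen. Chosen triples are disjoint. An element outside them is either uncovered or belongs to a triple with an uncovered node, so there are at most $3R$ such elements. This proves $(\ast)$.

We now construct the districting instance. Let $r=2\lambda+2$, and subdivide each edge of $F$ into a path with $2r$ edges. We call the resulting vertices *sites* and the midpoints of these paths *junctions*. The *territory* of a node is the set of sites within distance $r$ of it. A *unit* is $s/2$ voters.

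- Each site has 12 districts, and each marked node has one more.
- Each site has 12 units of $a$-voters, and each marked node has another half unit.
- Each site also has 12 units of voters that *belong* to the node whose territory contains it. At a junction, 6 of these units belong to each of the two nodes. Each node has another half unit that belongs to it.
- Voters who belong to a node vote for $b$ or for $c$, according to the side of the bipartition that contains the node.
- A voter may use the districts at her own site and at adjacent sites.

There are $2k$ units in total. If $n_K$ is the number of units that belong to node $K$, then
$$n_K\in\mathbb Z+\tfrac12,\qquad \sum_K n_K=k+\nu/6 .$$

In one direction, suppose that there are $q$ disjoint triples. Partition $F$ into 3-paths by taking $v_1v_2v_3$ and the paths $w_ju_jx_j$ for these triples, and the paths $w_ju_jv_j$ for the others. We prescribe the composition of every district in three steps.

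1. Each district is owned by a node whose territory contains it, with the districts at a junction split evenly. A district has one unit of $a$-voters and one unit of its owner's voters. Node $K$ now owns $\lfloor n_K\rfloor$ districts, plus one if it is marked.
2. For each of the $q$ triples, at every junction along the path $x_1u_1v_1v_2$, the earlier node hands one district to the later node. Now the nodes with an extra district are exactly the centers of the 3-paths.
3. At both junctions of each 3-path, we change one district owned by the center. It gets $3/4$ unit of $a$-voters, $3/4$ unit of the center's voters, and $1/2$ unit of the voters of the adjacent end.

Every district is tied, and the prescription uses exactly $n_K$ units belonging to $K$. For these voters, supply and demand differ only at $K$ and at its junctions, by at most $3/2$ units per junction. We route each difference between its junction and $K$.

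For $a$-voters, each 3-path has a surplus of $1/4$ unit at both junctions, and each marked node has a deficit of $1/2$ unit. We route both surpluses to the center and, if the center is $v_2$, onward to $x_1$.

Each of these flows carries at most $3/2$ units on an edge. A site has degree at most 3 and at least 6 units of each kind of voter that passes through it. It can therefore supply its whole outflow from its own voters, and nobody moves beyond an adjacent site. Hence (a) holds.

In the other direction, put $\kappa=\delta/10^6$. Consider a plan in which no voter travels farther than $2\lambda+1=r-1$ and every gap is at most $\kappa s/\lambda$, that is, at most $\gamma=2\kappa/\lambda$ units. Territories of distinct nonadjacent nodes are at distance at least $2r$. Thus, in any district, all $b$-voters belong to one node, all $c$-voters belong to one node, and these nodes are adjacent if both kinds are present. Every district contains at least one of the two kinds, since otherwise its gap is $s$.

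Let a district have $\beta$ units of the more frequent of $b$ and $c$, and $\mu\le\beta$ units of the other. We say that the node of the $\beta$ units owns the district, and that the other node *sends* $\mu$ units to the owner. The district has at most $\beta+\gamma$ units of $a$-voters, so $\beta\ge1-\mu/2-\gamma/2$.

Let $K$ own $k_K$ districts, send $\mathrm{out}_K$ units, and receive $\mathrm{in}_K$ units. Its districts lie within distance $2r-1$ of it, so $k_K\le78r$. Put $e_K=n_K-k_K$ and $\varepsilon=39r\gamma\le312\kappa$. Summing over the districts of $K$ gives
$$e_K\ \ge\ \mathrm{out}_K-\tfrac12\mathrm{in}_K-\varepsilon. \tag{1}$$
The numbers $e_K$ lie in $\mathbb Z+\frac12$ and sum to $\nu/6$. Summing (1) over all nodes shows that at most $\nu/3+2\varepsilon\nu$ units are sent in total.

Let $S^+$ and $S^-$ be the sets of nodes with positive and negative $e_K$, and let $\Xi=\sum_K(|e_K|-\frac12)\ge0$. Then $\sum_{K\in S^-}|e_K|=\nu/6+\Xi/2$, which implies $|S^-|\ge\nu/3-\Xi$. Summing (1) over $S^-$ gives
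$$\mathrm{in}(S^-)\ge\nu/3+\Xi+2\,\mathrm{out}(S^-)-2\varepsilon\nu .$$
Comparing this with the total amount sent, we get
$$2\,\mathrm{out}(S^-)+\mathrm{in}(S^+)+\Xi\le4\varepsilon\nu. \tag{2}$$

Now double all the amounts sent. By (1), each node of $S^-$ then receives at least $2-4\varepsilon$, and each $K\in S^+$ sends at most $1+2(e_K-\frac12)+\mathrm{in}_K+2\varepsilon$. Delete everything sent by $S^-$, and reduce what each node of $S^+$ sends to at most 1. By (2), this removes at most $10\varepsilon\nu$. Finally, keep only what goes to $S^-$, up to 2 per receiving node.

The result is a fractional assignment of nodes of $S^+$ to adjacent nodes of $S^-$, with capacities 1 and 2 and with value at least $2|S^-|-14\varepsilon\nu$. By flow integrality, some integral assignment has at least this value. In it, at least $|S^-|-14\varepsilon\nu\ge\nu/3-18\varepsilon\nu$ nodes of $S^-$ get two neighbors each. These form disjoint 3-paths that miss at most $54\varepsilon\nu\le1620\varepsilon q<\delta q$ nodes. By $(\ast)$, there are more than $(1-\delta)q$ disjoint triples. Hence (b) holds whenever there are at most $(1-\delta)q$. ∎

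## 4 Results: Polynomial Time Algorithms

We begin with Fair Partitioning, which we will use as a subroutine. Its difficulty with many alternatives disappears once we know that only the overall winner has to be kept in check.

**Lemma 1.** *Let $a$ be a plurality winner of a set $W$ of voters, and let $g'\ge1$ be an integer. A partition of $W$ in which every part has $\operatorname{lead}_a\le g'$ can be transformed in polynomial time into a partition with the same part sizes in which every gap is at most $g'$.*

*Proof.* Suppose that a part $D_i$ has gap more than $g'$. Its winner is some $b\ne a$, and $D_i(b)-D_i(a)\ge2$. Since $W(a)\ge W(b)$, some part has $D_j(a)-D_j(b)\ge1$. Exchange a $b$-voter of $D_i$ with an $a$-voter of $D_j$. Afterwards $\operatorname{lead}_a(D_i)\le0$, and $\operatorname{lead}_a(D_j)$ has decreased. The sum $\sum_{i}\sum_c D_i(c)^2$ drops by at least 2, so the process stops within $|W|^2$ exchanges. ∎

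**Theorem 2.** *Fair Partitioning under plurality is solvable in polynomial time for any number of alternatives and any size bounds.*

*Proof.* We may assume $k\sigma\le n\le ks$. Let $a$ be a winner of $\mathcal V$. By Lemma 1, it suffices to look for a plan with $\operatorname{lead}_a\le g$ everywhere. Such a plan exists if and only if there are integers $\alpha_i\ge0$ and alternatives $b_i\ne a$ that satisfy the following conditions, where $\eta_i=(\alpha_i-g)_+$:
$$\sum_i\alpha_i=\mathcal V(a),\qquad \alpha_i+\eta_i\le s\ \ \forall i,\qquad \sum_{i:\,b_i=b}\eta_i\le\mathcal V(b)\ \ \forall b,\qquad \sum_i\max\{\sigma,\alpha_i+\eta_i\}\le n .$$
In one direction, take $\alpha_i=D_i(a)$ and let $b_i$ be the strongest rival of $a$ in $D_i$. In the other direction, give district $i$ exactly $\alpha_i$ voters of $a$ and $\eta_i$ voters of $b_i$. The last condition and $n\le ks$ allow us to add the remaining voters within the size bounds, and this does not increase $\operatorname{lead}_a$.

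A dynamic program finds these numbers. It goes through the alternatives $b\ne a$ in order and adds districts with $b_i=b$ one at a time. Its state consists of $b$, the number of $b$-voters used, the number of districts created, and the current values of $\sum\alpha_i$ and $\sum\max\{\sigma,\alpha_i+\eta_i\}$. There are polynomially many states. ∎

We can now state our main result.

**Theorem 3.** *There is a polynomial-time algorithm that takes a plurality instance of Fair Districting and an integer $\lambda\ge1$ satisfying one of the conditions below. It either correctly answers no, or returns a plan in which every margin is at most $t+O(s/\lambda+1)$.*

*(i) If $s\le\sigma+1$, the plan is an $O(\lambda)$-plan.*

*(ii) If $s\le\lambda\sigma$, the plan is an $O(\lambda^3)$-plan.*

*All hidden constants, including the exponent of the running time, are absolute.*

We may assume $\lambda\le n$. Put
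$$h=\lfloor(s-g)/2\rfloor,\qquad \theta=\lceil s/\lambda\rceil,\qquad \psi(\eta)=\max\{\eta,\ \sigma-g-\eta\}.$$
The function $\psi$ is 1-Lipschitz. A district that opposes $\eta+g$ voters of $a$ with $\eta$ voters of a rival needs $\psi(\eta)$ voters in total who do not vote for $a$. We may also assume $h\ge1$. Otherwise every 0-plan has gaps at most $g+1$, and we can look for one with a flow computation.

The proof uses three further lemmas.

### Dividing a Group

The first lemma gives a sufficient condition for a set of voters to have a good partition. It tolerates an error $E$, which is shared among the districts.

**Lemma 2.** *Let $W$ be a set of voters with $\ell\sigma\le|W|\le\ell s$, let $a$ be an alternative, and let $E\ge0$. Suppose that $W$ contains disjoint, possibly empty sets $P_1,\dots,P_\ell$ of sizes $\eta_i\le h$, each consisting of voters of a single alternative other than $a$. Suppose also that*
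$$\max_bW(b)\le W(a)+E,\qquad W(a)\le\sum_i(\eta_i+g)+E,\qquad \sum_i\psi(\eta_i)\le|W|-W(a)+E. \tag{3}$$
*Then $W$ has a partition into $\ell$ parts with sizes in $[\sigma,s]$ and gaps at most $g+2E/\ell+2$.*

*Proof.* If $a$ is not a winner of $W$, then the two highest scores in $W$ differ by at most $E$. Sort the voters by alternative and deal them out cyclically. All sizes lie in $[\sigma,s]$, and all gaps are at most $E/\ell+2$. From now on, assume that $a$ is a winner.

Let $z_i^*=\max\{\sigma,2\eta_i+g\}=\eta_i+g+\psi(\eta_i)$, which lies in $[\sigma,s]$. Choose integers $z_i\in[\sigma,s]$ with sum $|W|$ such that either $z_i\ge z_i^*$ for all $i$, or $z_i\le z_i^*$ for all $i$. Let $c_i=(\min\{\eta_i+g,\,z_i-\eta_i\})_+$. In the first case $c_i=\eta_i+g$, and in the second case $c_i\ge z_i-\psi(\eta_i)$. In both cases, (3) gives $\sum_ic_i\ge W(a)-E$.

Give part $i$ exactly $z_i$ seats, and place $\min\{\eta_i,z_i\}$ voters of $P_i$ in it. Then place as many $a$-voters as possible, with at most $c_i$ in part $i$. At most $E$ of them are left over. After the remaining seats are filled arbitrarily, we have
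$$\Phi:=\sum_i(\operatorname{lead}_a(D_i)-g)_+\le E .$$

Let $g'=g+\lceil2E/\ell\rceil+1$. As long as there are parts with $\operatorname{lead}_a(D_i)>g'$ and $\operatorname{lead}_a(D_j)\le g'-2$, exchange an $a$-voter of $D_i$ with a voter of $D_j$ who does not vote for $a$. If $D_j$ has no such voter, then $|D_j|=\operatorname{lead}_a(D_j)<|D_i|$, and we simply move the $a$-voter. The size bounds are preserved either way.

A step lowers the lead in $D_i$ by at least 1 and raises the lead in $D_j$ by at most 2. It therefore lowers $\sum_i(\operatorname{lead}_a(D_i)-g')_+$ by at least 1 and raises $\Phi$ by at most 1. So there are at most $E$ steps, and $\Phi\le2E$ at the end. If some lead still exceeded $g'$, all leads would be at least $g'-1$, and we would have $\Phi>\ell(g'-1-g)\ge2E$. Hence all leads of $a$ are at most $g'$, and Lemma 1 finishes the proof. ∎

### Rounding with Exact Sizes

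The Beck–Fiala method leaves a small error in the size of each group. This is not enough for us, since errors of the same sign may accumulate over a large region, and cancelling them would then require long trips. Part (b) of the next lemma prevents this.

**Lemma 3.** *We are given a set of groups, an integer $\Lambda\ge1$, and a set of items. Each item $j$ has a set $N_j$ of groups and a list of options, with rational probabilities that sum to 1. Each option $o$ has a rational vector $A^o$ and a nonnegative integer vector $z^o$ indexed by the groups, with $\|A^o\|_1+\|z^o\|_1\le\Lambda$. For the options of item $j$, the vectors $z^o$ are supported on $N_j$ and all have the same sum. Call two groups linked if some $N_j$ contains both.*

*In polynomial time we can choose one option per item so that the sums $A$ and $z$ of the chosen vectors satisfy the following.*

*(a) Every coordinate of $A$ and of $z$ is within $4\Lambda$ of its expectation.*

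*(b) The vector $z$ can be turned into its expectation by fractional transfers in which each group sends and receives at most $12\Lambda$ in total. Each transfer is between groups that are linked to each other or to a common group.*

*Proof.* We gradually change the probabilities $x_o$. An option is *floating* if $0<x_o<1$, and only floating options are changed. Let $\mathcal F$ be the current set of floating options. We regard the vectors $A^o$ and $z^o$ as the columns of a matrix. We also keep a second matrix $B$, with one row per group, whose columns are initially the vectors $z^o$. A row of either matrix is *heavy* if the absolute values of its entries on $\mathcal F$ sum to more than $4\Lambda$.

All groups are initially active. Whenever the row of an active group $\Gamma$ in $B$ is not heavy, we *retire* $\Gamma$, treating one group at a time. On retirement we consider each item $j$ that has floating options and has $\Gamma\in N_j$. If $N_j$ contains another active group, we choose one such group $\Gamma'$. For every floating option $o$ of $j$, we then add $B_{\Gamma,o}$ to $B_{\Gamma',o}$ and set $B_{\Gamma,o}$ to zero. This preserves the column sums of $B$.

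When no more groups can be retired and $\mathcal F\ne\emptyset$, we take a step. We require the step to preserve the total probability of each item, the value of each heavy row of the first matrix, and the value of each active row of $B$. An item with a floating option has at least two, so the items impose at most $|\mathcal F|/2$ equations. The two matrices have total absolute weight at most $2\Lambda|\mathcal F|$ on $\mathcal F$, so fewer than $|\mathcal F|/2$ rows are heavy. Hence there is a nonzero admissible direction, and we follow it until some option stops floating.

The direction can be chosen with bit length polynomial in the input, independently of $x$. Each step therefore adds only polynomially many bits to the common denominator of $x$, and the process takes polynomial time. At the end, $x$ is an integral vector $x^*$ and all groups are retired. A row of the first matrix keeps its value while it is heavy and changes by at most $4\Lambda$ afterwards. This proves (a).

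For (b), define
$$f(\Gamma,\Gamma')=\sum_o B_{\Gamma,o}\,(x_o^*-x_o),$$
where the sum is over the entries passed from $\Gamma$ to $\Gamma'$, and $B$ and $x$ are taken just before $\Gamma$ retires. Then $\sum_{\Gamma'}|f(\Gamma,\Gamma')|\le4\Lambda$. Let $e$ be $z$ minus its expectation. We claim that
$$e_\Gamma+\sum_{\Gamma'}f(\Gamma',\Gamma)=\sum_{\Gamma'}f(\Gamma,\Gamma'). \tag{4}$$

To prove this, sum over all steps the inner product of the step with row $\Gamma$ of $B$. For the steps after $\Gamma$ retires, use the row as it stood just before retirement. The row consists of the original entries $z^o_\Gamma$ and the entries received so far, so the sum equals the left side of (4). On the other hand, the steps before retirement contribute zero. After retirement, the entries that were passed on contribute the right side of (4). If the entries of an item were not passed on, then $\Gamma$ was the last active group of $N_j$. In that case $B_{\Gamma,o}=\|z^o\|_1$ for all floating options $o$ of this item. These entries are equal and the changes in their probabilities sum to zero, so they contribute nothing. This proves (4).

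By (4), we have $e=\sum_{\Gamma'}e^{\Gamma'}$, where
$$e^{\Gamma'}=\sum_\Gamma f(\Gamma,\Gamma')(\mathbf 1_\Gamma-\mathbf 1_{\Gamma'}).$$
Each vector $e^{\Gamma'}$ sums to zero and is supported on $\Gamma'$ and the groups linked to it. We cancel it by transfers from its positive entries to its negative entries. The total amount sent and received by a group $\Gamma$ is at most
$$\sum_{\Gamma'}|f(\Gamma,\Gamma')|+\Big|\sum_{\Gamma'}f(\Gamma',\Gamma)\Big| .$$
The first term is at most $4\Lambda$. The second is at most $8\Lambda$, by (4) and (a). ∎

### Bundling the Voters

A *bundle* is a set $U$ of voters of one alternative, together with a *home* district. It has *radius at most* $\rho$ if each of its voters has an admissible district within distance $\rho$ of the home. Given such a bound $\rho$, let $N(U)$ be the set of districts within distance $\rho+1$ of the home. This set contains the lists of all voters in $U$.

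Fix a parameter $Q$. An *allocation* of $U$ sends each of its voters to a district in $N(U)$ and designates at most $Q$ disjoint *pieces*. A piece is a nonempty set of at most $h$ voters who are sent to the same district.

Given a partition of $\mathcal V$ into bundles, a *fractional plan* is a distribution over allocations for each bundle. In district $i$, let $x_{i,a}$ be the expected number of $a$-voters, let $z_i=\sum_ax_{i,a}$, and let $p_{i,b,\eta}$ be the expected number of pieces that consist of $\eta$ voters of $b$. The fractional plan is *good* if $\sigma\le z_i\le s$ for all $i$ and the following holds. For every $i$ and $a$, there are weights $w_{b,\eta}\in[0,p_{i,b,\eta}]$, indexed by $b\ne a$ and $\eta\in[h]$, such that
$$\sum w_{b,\eta}\le1,\qquad x_{i,a}\le\sum\eta\,w_{b,\eta}+g+2\theta, \tag{5}$$
$$\psi(0)+\sum(\psi(\eta)-\psi(0))\,w_{b,\eta}\le z_i-x_{i,a}+2\theta. \tag{6}$$
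The left side of (6) is the average of $\psi$ under $w$, with the unused weight placed on $\eta=0$.

A good fractional plan can be found in polynomial time if one exists. Indeed, order the voters of $U$, and consider the directed graph on the pairs (number of voters used, number of pieces used). An arc sends either the next voter, or a piece formed by the next $\eta$ voters, to a district of $N(U)$. Up to renaming voters, the allocations are the paths from $(0,0)$ that use all voters. All the expectations above are linear in a unit flow on this graph. We solve the resulting linear program and decompose each flow into polynomially many paths.

**Lemma 4.** *In polynomial time we can partition $\mathcal V$ into bundles such that every yes instance has a good fractional plan, with the following parameters.*

*(i) If $s\le\sigma+1$, the bundles have size at most $s$, with $\rho=6\lambda+2$ and $Q=1$.*

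*(ii) For arbitrary size bounds, the bundles have size at most $2\lambda s$, with $\rho=4\lambda^2+2$ and $Q=2\lambda^2$.*

*Proof.* We bundle the voters of each alternative $b$ separately. Call a district *$b$-rich* if it is admissible for at least $\theta$ voters of $b$. For a component $K$ of the subgraph induced by the $b$-rich districts, let $U_K$ be the set of $b$-voters who are admissible for some district of $K$. These sets are disjoint for different components. Every $b$-voter outside them forms a bundle by herself. Distances are always measured in the whole overlap graph. Since $K$ is connected, the distances from a fixed district of $K$ to the districts of $K$ form an interval of integers.

For the analysis, fix a 0-plan $(D_i)$ with all gaps at most $g$. Our fractional plans will satisfy $x_{i,a}=D_i(a)$. Let $\eta_i=(\max_aD_i(a)-g)_+$. Each of the two top alternatives of $D_i$ has at least $\eta_i$ votes. Consequently $\eta_i\le h$, and for every $a$ we have
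$$D_i(a)\le\eta_i+g,\qquad \psi(\eta_i)\le|D_i|-D_i(a). \tag{7}$$
When we verify (5) and (6) for $i$ and $a$, we use only one alternative $b\ne a$, chosen among the top two of $D_i$.

*Proof of (i).* Call $K$ *short* if its districts are pairwise within distance $6\lambda$, and *long* otherwise. For a short component, cut $U_K$ into bundles of size $h$ and at most one smaller bundle, with homes in $K$.

Among the districts of the long components, choose a maximal set of *centers* with pairwise distances more than $6\lambda+2$. For each center, choose districts of its component at distances $3,6,\dots,3\lambda$ from it. Each chosen district *reserves* $\theta$ of the $b$-voters admissible for it. The chosen districts are pairwise at distance at least 3. Hence the reserved sets are disjoint, and every district is admissible for at most $\theta$ reserved voters.

Give each reserved voter to her center. Give every other voter in a set $U_K$ with $K$ long to a center within distance $6\lambda+2$ of her list. Each center has $\lambda\theta\ge h$ reserved voters. We can therefore turn fewer than $h$ of them into singleton bundles so that the number of its remaining voters is divisible by $h$. We cut those voters into bundles of size $h$, whose home is the center.

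In the fractional plan, each bundle $U$ goes whole, as one piece, to a single district $i$, with some probability $y_{U,i}$. We choose these probabilities so that, for every $i$ and $b$, there are weights $w_U\le y_{U,i}$ on the bundles of $b$ with
$$\sum_Uw_U\le1,\qquad \sum_U|U|\,w_U\ge\min\{h,D_i(b)\}-\theta. \tag{8}$$

If $i$ is not $b$-rich, then zero weights satisfy (8).

For bundles that do not come from a short component, let $y_{U,i}=|U\cap D_i|/|U|$. If $i$ lies in a long component, then all but at most $\theta$ of the $b$-voters in $D_i$ lie in bundles of size $h$. The numbers $y_{U,i}$ for those bundles, scaled down if their sum exceeds 1, satisfy (8).

For a short component $K$, let $d_i=|D_i\cap U_K|$. Any $j$ of the numbers $\min\{h,d_i\}$ sum to at most $\min\{jh,|U_K|\}$, which is the total size of the $j$ largest bundles. In other words, these numbers are weakly submajorized by the bundle sizes. A nonnegative vector that is weakly submajorized by another is its image under a nonnegative matrix whose row and column sums are at most 1 (Marshall, Olkin, and Arnold 2011, Section 2.C). Let $M$ be such a matrix, so that $\sum_U M_{i,U}|U|=\min\{h,d_i\}$. Send $U$ to $i$ with probability $M_{i,U}$, and divide the remaining probability of $U$ among the districts in proportion to $d_i-\min\{h,d_i\}$. District $i$ then receives $d_i$ voters of $U_K$ in expectation. For $i\in K$ we have $d_i=D_i(b)$, so the weights $w_U=M_{i,U}$ satisfy (8).

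Now add up the weights of the bundles of each size. Since $\min\{h,D_i(b)\}\ge\eta_i$, (7) and (8) give
$$\sum\eta\,w_{b,\eta}\ge D_i(a)-g-\theta,$$
which proves (5). As $s\le\sigma+1$, we have $\psi(\eta)\le\sigma+1-g-\eta$ for $0\le\eta\le h$. The left side of (6) is therefore at most $\sigma+1+\theta-D_i(a)$, which proves (6).

*Proof of (ii).* If $|U_K|\le2\lambda s$, make $U_K$ one bundle with a home in $K$. Its radius is at most $4\lambda^2$. Otherwise $K$ would contain $2\lambda^2+1$ pairwise nonadjacent districts, and these would contribute more than $2\lambda s$ voters.

If $|U_K|>2\lambda s$, choose a maximal set of centers in $K$ with pairwise distances more than $4\lambda^2+2$. Give each center the $b$-voters who are admissible for a district of $K$ within distance $2\lambda^2$ of it. These sets are disjoint. Each has at least $\lambda s$ voters, because either it is all of $U_K$, or $K$ has districts at distances $2,4,\dots,2\lambda^2$ from the center. Give every other voter of $U_K$ to a center within distance $4\lambda^2+2$ of her list. Then cut the voters of each center into *large* bundles, with sizes in $[\lambda s,2\lambda s]$ and with that center as home.

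For each district $i$ with $\eta_i\ge\theta$ and each of its two top alternatives $b$, fix a set $P_{i,b}\subseteq D_i$ of $\eta_i$ voters of $b$. District $i$ is $b$-rich, so $P_{i,b}$ lies within one set $U_K$. We allocate the bundles as follows.

- A bundle that is not large is allocated as in $(D_i)$, and its pieces are the sets $P_{i,b}$ that it contains.
- For a large bundle $U$, pick $v\in U$ uniformly at random and send all of $U$ to the district $i$ of $v$. If $v\in P_{i,b}$, designate $\lfloor|U|/\eta_i\rfloor$ pieces of size $\eta_i$.

Each allocation has at most $2\lambda s/\theta\le Q$ pieces. If $P_{i,b}$ is spread over large bundles, then
$$p_{i,b,\eta_i}\ge\sum_U|U\cap P_{i,b}|\Big(\frac1{\eta_i}-\frac1{|U|}\Big)\ge1-\frac1\lambda .$$
Otherwise $p_{i,b,\eta_i}\ge1$. We put weight $1-1/\lambda$ on $(b,\eta_i)$ if $\eta_i\ge\theta$, and use zero weights if $\eta_i<\theta$. In both cases $\sum\eta\,w_{b,\eta}\ge\eta_i-\theta$, and the left side of (6) is at most $\psi(\eta_i)+\theta$. By (7), the conditions (5) and (6) hold. ∎

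### The Algorithm

*Proof of Theorem 3.* Let $\Lambda=5s$ in case (i) and $\Lambda=10\lambda^2s$ in case (ii). Let $L=32\lambda\Lambda/s$. Then $L$ is $O(\lambda)$ or $O(\lambda^3)$, respectively, and $L\sigma\ge16\Lambda$ in both cases.

**Step 1: Form groups.** Every list lies within one component of the overlap graph. We solve each component with fewer than $L$ districts by Theorem 2, ignoring the lists. This uses fewer than $L$ hops, and if it fails we answer no.

In the other components, choose a maximal set of districts with pairwise distances more than $2L$, and attach every district to a nearest chosen one. Each resulting *group* contains the ball of radius $L$ around its chosen district. It thus has at least $L$ districts, and its diameter is at most $4L$.

**Step 2: Solve the linear program.** Compute the bundles of Lemma 4 and a good fractional plan for these components. If none exists, answer no. For each group $\Gamma$, let $a_\Gamma$ be an alternative that maximizes $\sum_{i\in\Gamma}x_{i,a}$. Give a piece of $\eta$ voters of $b$ in a district $i\in\Gamma$ the weight $\omega=w_{b,\eta}/p_{i,b,\eta}$, where $w$ is the weight vector for $i$ and $a_\Gamma$. Pieces of $a_\Gamma$ get weight zero. Define the three *piece sums* of $\Gamma$ as
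$$\sum\omega,\qquad \sum\omega\eta,\qquad \sum\omega\,(\psi(\eta)-\psi(0)),$$
taken over the pieces in its districts. Their expectations are the corresponding sums in (5) and (6), added over $i\in\Gamma$.

**Step 3: Round.** Apply Lemma 3 with the bundles as items and their allocations as options. The set of groups of a bundle $U$ consists of those that meet $N(U)$. The vector $z^o$ counts the voters sent to each group. For each group, the vector $A^o$ records the number of voters of each alternative and the three piece sums, with the first sum multiplied by $s$. The total norm is at most $4|U|+Qs\le\Lambda$.

**Step 4: Restore the sizes.** After rounding, every group has at least $L\sigma-4\Lambda\ge12\Lambda$ voters. It can therefore make the transfers of Lemma 3(b) from its own voters. These transfers bring the size of each group $\Gamma$ into $[\,|\Gamma|\sigma,\ |\Gamma|s\,]$. The requirements on transfers and final sizes form a network flow problem with integer bounds, so we can compute integral transfers with the same properties. Each group loses and gains at most $12\Lambda$ voters, and nobody is transferred twice. Let $W_\Gamma$ be the resulting set of voters of $\Gamma$.

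**Step 5: Divide the groups.** Partition each $W_\Gamma$ optimally among the districts of $\Gamma$, using Theorem 2.

To bound the margins, fix a group $\Gamma$ with $\ell\ge L$ districts. Remove the transferred voters from its pieces. The number of voters of each alternative and the last two piece sums are then within $O(\Lambda)$ of their expectations, and $\sum\omega\le\ell+4\Lambda/s$.

Consider all weightings in $[0,1]$ of the pieces with $\omega>0$ that have the same three piece sums. A vertex of this polytope has at most three fractional coordinates. Keep the pieces that have weight 1 at such a vertex, and discard at most $\lceil4\Lambda/s\rceil$ of them so that at most $\ell$ remain. Each fractional or discarded piece changes the last two sums by at most $s$. Add empty sets until there are exactly $\ell$ sets.

By the choice of $a_\Gamma$, and by (5) and (6) summed over $\Gamma$, these sets satisfy (3) with $a=a_\Gamma$ and $E=2\theta\ell+O(\Lambda)$. Lemma 2 shows that Step 5 achieves gaps of at most
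$$g+4\theta+O(\Lambda/L)+2=g+O(s/\lambda+1).$$

It remains to count hops. Step 3 sends a voter to a district within distance $2\rho+1$ of her list. The districts of two linked groups are within distance $2\rho+2+8L$ of each other, and a transfer crosses at most two links. Step 5 keeps each voter inside her group. The result is an $O(\rho+L)$-plan, as required. ∎

**Corollary 1.** *Consider plurality instances with $s\le\sigma+1$ that have a 0-plan, and let $\mathrm{OPT}$ be the least maximum margin of a 0-plan. For every integer $\lambda\ge1$, a $\lambda$-plan with maximum margin $\mathrm{OPT}+O(s/\lambda+1)$ can be computed in polynomial time. For some constant $\kappa'>0$, guaranteeing $\mathrm{OPT}+\kappa's/\lambda$ is NP-hard for every fixed $\lambda$, even with 3 alternatives and $\sigma=s$.*

*Proof.* Suppose that Theorem 3(i) uses at most $C$ hops per unit of its parameter. If $\lambda\ge C$, run it with parameter $\lfloor\lambda/C\rfloor$ and the least $t$ for which it returns a plan. If $\lambda<C$, any 0-plan will do. For the hardness, apply Theorem 1 with $s\ge4\lambda/\kappa$ and take $\kappa'=\kappa/4$. In case (a), the guarantee gives margins at most $1+\kappa s/(4\lambda)\le\kappa s/(2\lambda)$. In case (b), some margin is larger than this. ∎

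### Other Voting Rules

When the number of alternatives is fixed, bundles are unnecessary and the voting rule can be almost arbitrary. A rule is *anonymous* if its outcome depends only on how many voters have each ranking.

**Theorem 4.** *Fix $m$, let $T=m!$, and fix an anonymous voting rule whose winners can be computed in polynomial time. Given an instance of Fair Districting under this rule with $\sigma=s$, and an integer $\lambda\ge1$, we can in polynomial time either correctly answer no or compute a $4\lambda$-plan with all margins at most $t+T^2s/\lambda+T$.*

*Proof.* The profile of a district is a vector in $\mathbb Z_{\ge0}^T$ with sum $s$. There are polynomially many profiles, so we can list the *close* ones, which have margin at most $t$. Components with fewer than $\lambda$ districts are solved exactly, ignoring the lists, by dynamic programming over vectors of counts, as in Theorem 3 of Stoica et al. (2019). In the other components, form groups as in Step 1 with $L=\lambda$.

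Solve the linear program that assigns voters fractionally to admissible districts and requires the profile of every district to be a convex combination of close profiles. If it is infeasible, answer no. By flow integrality, we can assign each voter to a group that meets her list so that a group of $\ell$ districts gets exactly $\ell s$ voters and, for each ranking, at least the floor of its fractional count.

By Carathéodory's theorem, the vector of fractional counts of a group equals $\sum_{j=1}^Ty_jp_j$, where the $p_j$ are close profiles, $y_j\ge0$, and $\sum_jy_j=\ell$. We may assume $y_1\ge\ell/T$. For each $j\ge2$, form $\lfloor y_j\rfloor$ districts with profile $p_j$. The number $\ell'$ of remaining districts satisfies $y_1\le\ell'<y_1+T$, and at least $\lfloor y_1p_{1,\tau}\rfloor$ voters with ranking $\tau$ remain.

Sort the remaining voters by ranking and deal them out cyclically. Each of the $\ell'$ districts gets $s$ voters, of whom at least $y_1p_{1,\tau}/\ell'-1$ have ranking $\tau$. Its profile can therefore be turned into $p_1$ by replacing at most
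$$s(1-y_1/\ell')+T\le T^2s/\lambda+T$$
votes. Either this replacement changes the winners, or at most $t$ further replacements do. Finally, every voter stays in a group that meets her list, and groups have diameter at most $4\lambda$. ∎

## 5 Conclusion and Future Directions

For plurality voting and districts of equal size $s$, we determined up to constant factors how much extra travel helps an efficient algorithm. With $\lambda$ additional hops, the optimal margin can be matched to within $O(s/\lambda+1)$, whatever the number of alternatives and districts. The term $s/\lambda$ is unavoidable for three alternatives unless P = NP.

Several questions remain. (i) For unequal size bounds we use $O(\lambda^3)$ hops and assume that the ratio of the bounds is at most $\lambda$. We do not know whether $O(\lambda)$ hops suffice in general. (ii) Our hard instances lie in general graph metrics, and a better trade-off may be possible in the plane. (iii) Our plans need not be connected, and it would be valuable to have a comparable guarantee for Fair Connected Districting. (iv) We have neither optimized the constants nor tested the algorithm on electoral or school data.
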